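\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Golab}{Go{\l}\k{a}b}

\begin{document}

\title{Continuity of Geometric Hyperbolicity via Length Comparison in Disjoint Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tree-likeness of a weighted graph can be measured by the largest or by the average defect in Gromov's four-point condition. Lee, Ji and Tay showed that, in the Gromov-Hausdorff metric, the former is Lipschitz continuous, and the latter is continuous when the edge weights are bounded away from zero. Their proof for the average constructs an almost isometric homeomorphism between nearby graphs. In this paper, we give a short, self-contained proof that does not match the graphs to each other. We cover one graph, up to finitely many points, by small disjoint balls, and observe that the other graph has at least nearly as much length in each ball. Exchanging the graphs controls the total length, and the result follows by comparing two finite sums. The estimate is explicit and does not depend on the number of vertices or on their degrees.
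\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{H}{yperbolicity} in the sense of Gromov \cite{Gro87} measures how far a metric space is from being a tree. In graph learning, it indicates whether a graph is suited to a hyperbolic embedding \cite{Cha19}. The classical invariant is determined by the worst quadruple of points, so averaged versions have also been studied \cite{CS21,GY24,Ble26}.

Lee, Ji and Tay \cite{LJT} use the hyperbolicity of a node's neighborhood to guide the choice of its embedding space. They consider a worst-case version $\delta_{G,\infty}$ and an average version $\delta_{G,1}$. Their theoretical result \cite[Proposition~1]{LJT} states that both are stable in the Gromov-Hausdorff metric, the second under a lower bound on the edge weights. For $\delta_{G,\infty}$, this is a standard consequence of the triangle inequality (see also \cite[Proposition~A.6]{MOW} and \cite{Ble26}), and we claim no novelty there. The difficulty lies with $\delta_{G,1}$. It depends on how length is distributed over the graph, and the Gromov-Hausdorff metric in general gives no control over this.

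The only earlier proof for $\delta_{G,1}$ that we know of is the one in \cite{LJT}. It matches star-shaped neighborhoods in two nearby graphs and shows that their centers have equal degrees. It then extends the matching along the edges, verifies that the extension is injective and onto, and estimates a Jacobian. Most of the effort goes into proving that the graphs are homeomorphic. That structural fact is also the subject of an earlier paper by Demir, Deniz and Ko\c{c}ak \cite{DDK09}.

Our proof does not need this fact. It rests on two observations. Firstly, a \emph{lower} bound on length is easy: a graph that stays close to a short segment contains a path nearly as long in the ball around that segment. Secondly, no local \emph{upper} bound is required. The four-point defect is nonnegative, so additional length can decrease its average only through the normalizing constant, which is the total length. This single number is controlled by the same lower bound with the graphs exchanged. Hence, we never have to examine how either graph branches.

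The first observation is borrowed from proofs of \Golab's theorem on the lower semicontinuity of length, where length is bounded from below in disjoint neighborhoods of connected pieces; see in particular Alberti and Ottolini \cite[proof of Theorem~2.9]{AO17}. For graphs with their path metrics, the bound needs only two shortest paths, and we prove it directly. As in \cite{LJT}, we start by subdividing the edges. What we add is the use of this bound in both directions, in place of the homeomorphism. None of the cited results is used in our proofs.

\section{Background}\label{sec:background}

In this section, we fix the notation for graphs and for distances between metric spaces. A general reference is \cite{Bri99}.

\subsection{Weighted graphs and length}

Following \cite{LJT}, we write $\calG$ for the class of undirected simple graphs with positive edge weights. For $\epsilon>0$, the subclass $\calG_\epsilon$ consists of those with all weights greater than $\epsilon$. An edge of weight $w$ is regarded as an interval of length $w$. A graph $G$, with the interior points of its edges included, carries the shortest-path metric.

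The invariants below are defined for compact metric spaces, so graphs are taken to be connected and finite. This loses nothing. Our argument for $\delta_{G,\infty}$ applies to all compact metric spaces, while a compact graph with weights greater than $\epsilon$ is finite because its vertices are more than $\epsilon$ apart.

Let $\ell_G$ be the length measure of $G$, i.e., Lebesgue measure on each edge, and let $|G|$ be the total length. The uniform distribution on $G$ is $u_G=\ell_G/|G|$. If $G$ is a single vertex, $u_G$ is the point mass.

\subsection{Gromov-Hausdorff distance}

The Gromov-Hausdorff distance $d_{GH}(X,Y)$ between compact metric spaces is the infimum of the numbers $\eta>0$ with the following property: $X$ and $Y$ embed isometrically in a common metric space $(M,d)$ so that every point of either one is at distance less than $\eta$ from some point of the other. Such embeddings exist for every $\eta>d_{GH}(X,Y)$.

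\section{Continuity of Geometric Hyperbolicity}\label{sec:main}

In this section, we recall the two hyperbolicities of \cite{LJT} and state the main result. We then discuss its hypothesis and the rate of continuity.

\subsection{Four-point defect and geometric hyperbolicity}

\begin{definition}[Four-point defect]
For points $x,y,z,t$ of a metric space $(X,d)$, put
\begin{align*}
S_1&=d(x,y)+d(z,t),\\
S_2&=d(x,z)+d(y,t),\\
S_3&=d(z,y)+d(x,t).
\end{align*}
Their defect is the least $\delta\geq0$ with $S_1\leq\max\{S_2,S_3\}+2\delta$, namely
\begin{equation}\label{eq:tau}
\tau(x,y,z,t)=\tfrac12\max\big\{0,\;S_1-\max\{S_2,S_3\}\big\}.
\end{equation}
\end{definition}

\begin{definition}[Geometric hyperbolicity \cite{LJT}]
For $G\in\calG$, let
\begin{equation*}
\delta_{G,\infty}=\sup_{G^4}\tau,\qquad
\delta_{G,1}=\int_{G^4}\tau\ud u_G^4,
\end{equation*}
where $u_G^4$ is the product of four copies of $u_G$.
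\end{definition}

We can now state the result of Lee, Ji and Tay. Appendix~\ref{app:main} contains the entire proof.

\begin{Proposition}[{\cite[Proposition~1]{LJT}}]\label{prop:main}
With respect to $d_{GH}$, the function $G\mapsto\delta_{G,\infty}$ is Lipschitz continuous on $\calG$, and the function $G\mapsto\delta_{G,1}$ is continuous on $\calG_\epsilon$ for every $\epsilon>0$.
\end{Proposition}

We obtain the Lipschitz constant $4$, as in \cite{LJT}. The second assertion comes from a single inequality: if $G_1,G_2\in\calG_\epsilon$, $d_{GH}(G_1,G_2)<\eta$ and $16\eta<r\leq\epsilon$, then
\begin{equation}\label{eq:main}
\delta_{G_2,1}\geq\Big(1-\frac{16\eta}{r}\Big)^{8}\big(\delta_{G_1,1}-4r\big).
\end{equation}

\subsection{Role of the lower bound on weights}

The proof of \eqref{eq:main} exchanges the two graphs, so it needs the bound on the weights for both. This cannot be avoided. Let $C$ be a cycle with four edges of weight $1$. Then $\delta_{C,1}>0$, since $\tau$ is continuous and equals $1$ when $\{x,y\}$ and $\{z,t\}$ are the two pairs of opposite vertices. Form $C_n$ by attaching $n^2$ pendant edges of weight $1/n$ to one vertex, so that $d_{GH}(C,C_n)\leq1/n$. Four uniform points of $C_n$ all lie in the attached star with probability $(n/(n+4))^4$. In that case $\tau\leq2/n$, and in any case $\tau\leq3$, because $\tau$ is at most the diameter of the quadruple. Hence $\delta_{C_n,1}\to0\neq\delta_{C,1}$.

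\subsection{Rate of continuity}

Taking $r$ of order $\sqrt\eta$ in \eqref{eq:main} gives an error of order $\sqrt\eta$ near a fixed graph. No rate is stated in \cite{LJT}, but an almost isometric homeomorphism would naturally give a linear one. The following supplement shows that our approach gives this too. It is not needed for Proposition~\ref{prop:main}, and its proof is in Appendix~\ref{app:rate}.

\begin{Proposition}\label{prop:rate}
Let $G_1,G_2\in\calG_\epsilon$ and $\Delta=\max_i\delta_{G_i,\infty}$. Then
\begin{equation*}
|\delta_{G_1,1}-\delta_{G_2,1}|\leq\Big(28+\frac{160\Delta}{\epsilon}\Big)\,d_{GH}(G_1,G_2).
\end{equation*}
In particular, $\delta_{G,1}$ is locally Lipschitz on $\calG_\epsilon$.
\end{Proposition}

\section{Conclusion}\label{sec:conclusion}

We have proved the continuity of geometric hyperbolicity by comparing lengths in disjoint balls. Two shortest paths per ball and one exchange of the graphs replace the analysis of degrees, the homeomorphism and the Jacobian. The proof uses only that the four-point defect is nonnegative and is a Lipschitz function of the pairwise distances. It therefore applies, with other constants, to further averages such as the mean distance between two points of a graph.

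\appendices

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Let $\eta>d_{GH}(G_1,G_2)$. Place $G_1$ and $G_2$ isometrically in a metric space $(M,d)$ so that for each point $x$ of either graph, there is a point $x'$ of the other with $d(x,x')<\eta$. We regard $\tau$ as a function on $M^4$. If a quadruple $\mathbf y$ is obtained from $\mathbf x$ by moving each point by at most $h$, then each sum $S_i$ in \eqref{eq:tau} changes by at most $4h$. Hence
\begin{equation}\label{eq:move}
|\tau(\mathbf x)-\tau(\mathbf y)|\leq4h.
\end{equation}
With $h=\eta$, this gives $|\delta_{G_1,\infty}-\delta_{G_2,\infty}|\leq4\eta$, so $\delta_{G,\infty}$ is $4$-Lipschitz.

Now let $G_1,G_2\in\calG_\epsilon$ and $16\eta<r\leq\epsilon$, and put $\theta=1-16\eta/r$. If one graph is a single vertex, then so is the other, since its diameter is at most $2\eta<\epsilon$. We may thus assume that both have edges. We view $\ell_i=\ell_{G_i}$ and $u_i=u_{G_i}$ as measures on $M$.

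\emph{Disjoint balls.}
Cut each edge of $G_1$, of weight $w$, into $\lceil w/r\rceil$ equal segments. Each segment $I$ has length $|I|\in[r/2,r]$. The distance between two points of $I$ is their distance along $I$, because any other simple path between them contains a whole edge and is longer than $\epsilon$.

Let $B_I$ be the open ball in $M$ of radius $|I|/2$ about the midpoint of $I$. A path in $G_1$ between the midpoints of distinct segments runs through half of each segment, so these balls are pairwise disjoint. Since each ball contains its own segment apart from the two endpoints, we have $\ell_1(B_I)=|I|$.

\emph{Length in a ball.}
Let $m$ be the midpoint of $I$, and let $a,b$ be the two points of $I$ at distance $s=|I|/2-3\eta>0$ from $m$. In $G_2$, take shortest paths from $m'$ to $a'$ and from $m'$ to $b'$. Each has length less than $s+2\eta$, and $d(m,m')<\eta$, so both lie in $B_I$. Their union contains a simple path from $a'$ to $b'$. As $d(a,b)=2s$, we get
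\begin{equation}\label{eq:length}
\ell_2(B_I)\geq d(a',b')\geq2s-2\eta=|I|-8\eta\geq\theta|I|.
\end{equation}
Summing over $I$ gives $|G_2|\geq\theta|G_1|$. The assumptions are symmetric in the two graphs, so $|G_1|\geq\theta|G_2|$ as well. Dividing \eqref{eq:length} by $|G_2|$, we obtain
\begin{equation}\label{eq:mass}
u_2(B_I)\geq\frac{\theta|I|}{|G_2|}\geq\frac{\theta^2|I|}{|G_1|}=\theta^2u_1(B_I).
\end{equation}

\emph{Averaging.}
Let $Q$ range over the products $B_{I_1}\times\dots\times B_{I_4}$. These sets are disjoint, and their $u_1^4$-measures sum to $1$. Put $\tau_Q=\inf_Q\tau\geq0$. Each ball has diameter at most $r$, so $\tau\leq\tau_Q+4r$ on $Q$ by \eqref{eq:move}. Together with \eqref{eq:mass}, this yields
\begin{align*}
\delta_{G_2,1}&\geq\sum_Q\tau_Q\,u_2^4(Q)\geq\theta^8\sum_Q\tau_Q\,u_1^4(Q)\\
&\geq\theta^8(\delta_{G_1,1}-4r),
\end{align*}
which is \eqref{eq:main}. It also holds with the graphs exchanged, and so
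\begin{equation*}
\theta^8(\delta_{G_1,1}-4r)\leq\delta_{G_2,1}\leq\theta^{-8}\delta_{G_1,1}+4r.
\end{equation*}
Fix $G_1$ and $r$, and let $G_2\to G_1$ in $\calG_\epsilon$. We can take $\eta\to0$, so $\theta\to1$ and $\limsup|\delta_{G_2,1}-\delta_{G_1,1}|\leq4r$. Since $r\in(0,\epsilon]$ is arbitrary, $\delta_{G,1}$ is continuous at $G_1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\begin{proof}
It suffices to prove the bound with any $\eta>d_{GH}(G_1,G_2)$ in place of the distance. Both averages lie in $[0,\Delta]$, so we may assume $\eta<\epsilon/20$ and, as before, that both graphs have edges. Put $\kappa=1-20\eta/\epsilon$, and use the segments and balls of Appendix~\ref{app:main} with $r=\epsilon$.

Identify a segment $I$ isometrically with $[-|I|/2,|I|/2]$. This time, take $s=|I|/2-4\eta>\eta$, $a=-s$, $m=0$ and $b=s$. The shortest paths from $m'$ to $a'$ and $b'$ now stay at distance less than $|I|/2-\eta$ from $m$. Their union contains a simple unit-speed path $p:[0,L]\to G_2$ from $a'$ to $b'$, with
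\begin{equation*}
2s-2\eta\leq L\leq2s+4\eta.
\end{equation*}
Given $t\in[0,L]$, choose $q\in G_1$ with $d(q,p(t))<\eta$. Then $d(q,m)<|I|/2$, so $q\in I$, and
\begin{align*}
q+s&\leq d(a,q)\leq t+2\eta,\\
s-q&\leq d(q,b)\leq L-t+2\eta\leq2s-t+6\eta.
\end{align*}
Thus $|q-(t-s)|\leq6\eta$. The map $\psi(t-s)=p(t)$, for $0\leq t\leq2s-2\eta$, therefore moves points by at most $7\eta$. Its domain has length $|I|-10\eta\geq\kappa|I|$, and both its domain and its image lie in $B_I$.

Since the balls are disjoint, these maps combine into an injection $\psi:A\to G_2$ that preserves length measure, where $A\subset G_1$ and $u_1(A)\geq\kappa$. Hence $|G_2|\geq\kappa|G_1|$, and by symmetry $|G_1|\geq\kappa|G_2|$. Applying $\psi$ coordinatewise and using \eqref{eq:move}, we get
\begin{align*}
\delta_{G_2,1}&\geq\frac{|G_1|^4}{|G_2|^4}\int_{A^4}\tau(\psi(\mathbf x))\ud u_1^4(\mathbf x)\\
&\geq\kappa^4\big(\delta_{G_1,1}-(1-\kappa^4)\Delta-28\eta\big)\\
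&\geq\delta_{G_1,1}-2(1-\kappa^4)\Delta-28\eta.
\end{align*}
As $1-\kappa^4\leq80\eta/\epsilon$, exchanging the graphs gives the stated bound. Finally, $\Delta$ is locally bounded by Proposition~\ref{prop:main}, so $\delta_{G,1}$ is locally Lipschitz.
\end{proof}

\end{document}
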